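# A Characterization of Learnability for Open-Set Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In *open-set learning* (OSL), a classifier trained on known classes must also reject classes that it has never seen. Fang et al. (2021) studied OSL for distributions that have densities with respect to an auxiliary distribution. They obtained a PAC-type guarantee up to an additive slack, and asked whether the slack and their realizability assumption can be removed. We determine exactly when the slack can be removed. Under realizability, an arbitrary hypothesis space is learnable if and only if one measurable feature map into $[0,1]$ makes all of its known regions closed, up to null sets. The reason is a theorem about algorithms: every detector whose false-alarm rate vanishes is asymptotically matched, for generic training distributions, by the nearest-neighbor rule in a fixed feature space. For bounded density ratios we prove a second characterization, in which thresholding the density ratio replaces the nearest-neighbor rule. If realizability is weakened to the absence of overlap, every hypothesis space is learnable with slack, but two hypotheses can make learning without slack impossible.

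## 1. Introduction

Closed-set learning has a simple asymptotic theory. When training and test samples share their label space, one algorithm approaches the Bayes risk on every distribution (Stone, 1977). No condition on the hypothesis space is needed.

In open-set learning (Scheirer et al., 2013), test samples may come from unknown classes, which the learner must reject without having seen any. Two principles are widely used. One rejects inputs that are far from the training samples in a feature space (Scheirer et al., 2013; Sun et al., 2022). The other rejects inputs where the training density is small relative to an auxiliary distribution (Steinwart et al., 2005; Fang et al., 2021).

Fang et al. (2021) used the second principle to obtain *almost* agnostic PAC learnability. In their model, the sample size may depend on the distribution, and the excess risk is controlled up to a slack $\epsilon_0>0$ chosen in advance. They asked how their realizability assumption can be weakened, what happens without it, and whether learnability without slack is possible. To our knowledge, no necessary and sufficient condition for the last property was known in this model.

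We give such a condition for all hypothesis spaces by showing that *the two principles are exhaustive*. Whatever any algorithm can learn, distance in a fixed feature space can learn. If density ratios are bounded, the same is true of density-ratio thresholding.

The main task is to extract a feature map from an arbitrary algorithm. We sort all possible known regions into countably many families, according to how the algorithm behaves on them. We then construct a feature map such that almost every finite sample from the closure of a region lies in a nearby region of the same family. This forces the algorithm to confuse a region with its closure.

Our contributions are the following.

- We show that every detector with vanishing false-alarm rate is matched by a nearest-neighbor rule on generic distributions (Theorem 1), and by a density-ratio threshold on every distribution with bounded ratio (Theorem 2).
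- We characterize the learnable hypothesis spaces for general and for bounded density ratios (Theorems 3 and 4). No dimension, smoothness or cardinality condition is imposed.
- We show that without realizability the slack is sufficient, and in general necessary, for non-overlapping classes (Theorem 5).

## 2. Related Works

**Open-Set Learning Theory.** After the work of Fang et al. (2021), Fang et al. (2022; 2024) gave necessary and sufficient conditions in several particular domain spaces, with a rate that is uniform over domains. Garov and Chaudhuri (2025) let the learner decide when to stop sampling, and gave counterexamples and geometric sufficient conditions. Lee et al. (2026) learned VC classes from positive samples under a quantitative smoothness assumption. Ben-David et al. (2026) characterized proper positive-only PAC learning, and proper consistency on countable domains. We study distribution-dependent sample sizes on general input spaces, assuming only that densities exist.

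**Support Estimation.** Devroye and Wise (1980) estimated a topological support by balls around the samples, and Baíllo et al. (2000) studied data-driven radii. Cuevas and Fraiman (1997) thresholded a density estimate. De Vito et al. (2014) learned sets that are separated by a kernel, and hence closed in its feature space. The sufficiency parts of our theorems are variants of these results. Our contribution is the converse.

**Proof Techniques.** Category arguments against consistent estimation go back to Le Cam and Schwartz (1960); Cholaquidis et al. (2023) prove non-estimability results for functionals of a support. The compactness argument in Theorem 2 follows the approach of Dembo and Peres (1994) to testing between families of $L^p$ densities with $p>1$. Theorem 1 has no such compactness available. Its proof represents points by their sections, as Lovász and Szegedy (2010) do for graphons, and uses a resampling device from distribution-free inference (e.g., Barber, 2020). The false-alarm bound uses the exchangeability argument of conformal prediction (Vovk et al., 2005).

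## 3. Theoretical Analysis of Learnability

This section states the model and the results. The proofs are in Appendices A–D.

### 3.1 Problem Setting and Concepts

Let $\mathcal X\subset\mathbb R^d$ be a Borel set, and let $U$ be a fixed, known probability distribution on $\mathcal X$, called the *auxiliary distribution*. All sets and maps are Borel. Inclusions and equalities between subsets of $\mathcal X^N$ hold up to $U^N$-null sets. We write $U_K=U(\cdot\mid K)$.

Let $\mathcal P$ be the set of distributions $P\ll U$, and let $r_P=dP/dU$. Under the total variation distance $\mathrm{TV}$, the space $\mathcal P$ is complete and separable. Let $\mathcal P(K)=\{P\in\mathcal P:P(K)=1\}$, and let $\mathcal P_b(K)$ consist of its members with essentially bounded $r_P$.

The labels $1,\dots,C$ are known, and $C+1$ represents the unknown classes. A hypothesis space $\mathcal H$ is any nonempty set of classifiers $h:\mathcal X\to\{1,\dots,C+1\}$. The *known region* of $h$ is $K_h=\{h\le C\}$.

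**Definition 1 (Domain).** A domain is a distribution $P_{X,Y}$ with $P_X\ll U$ and $0<P(Y=C+1)<1$. Let $P_k$ and $P_u$ be the laws of $X$ given $Y\le C$ and given $Y=C+1$. The domain is

- *separate* if $P_k$ and $P_u$ are mutually singular;
- *realizable* if some $h\in\mathcal H$ has $P_k(K_h)=1$ and $P_u(K_h)=0$;
- *noiseless* if some $h\in\mathcal H$ has $Y=h(X)$ almost surely;
- *bounded* if $r_{P_k}$ is essentially bounded.

Realizability allows arbitrary noise among the known labels. It is the separation requirement in Assumption 1 of Fang et al. (2021). We do not use their additional closure requirement on $\mathcal H$.

Fix $\alpha\in(0,1)$. The partial risks and the $\alpha$-risk are

$$R_{P,k}(h)=P(h(X)\ne Y\mid Y\le C),\qquad R_{P,u}(h)=P_u(K_h),\qquad R_P^\alpha=(1-\alpha)R_{P,k}+\alpha R_{P,u}.$$

An algorithm receives $n$ i.i.d. samples from $P_{X,Y\mid Y\le C}$ and returns a classifier $\hat h_n$. It is jointly measurable and may be randomized. We do not require $\hat h_n\in\mathcal H$.

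**Definition 2 (Learnability).** The space $\mathcal H$ is *learnable with slack* $\epsilon_0\ge0$ on a family of domains if some algorithm satisfies

$$\Pr\Big[R_P^\alpha(\hat h_n)>\inf_{h\in\mathcal H}R_P^\alpha(h)+\epsilon+\epsilon_0\Big]\to0$$

for every domain in the family and every $\epsilon>0$. It is *almost learnable* if this is possible for each $\epsilon_0>0$, as in Fang et al. (2021). It is *learnable* if this is possible for $\epsilon_0=0$.

### 3.2 Faithful Detectors

**Definition 3 (Detector).** A detector is a sequence of maps $a_n:\mathcal X^n\times\mathcal X\to[0,1]$, giving the probability of accepting a test input as known. Write

$$a_n(P,V)=\int a_n\,d(P^n\times V).$$

The detector is *faithful* on $\mathcal Q\subset\mathcal P$ if $a_n(P,P)\to1$ for every $P\in\mathcal Q$.

Thus $1-a_n(P_k,P_k)$ is the false-alarm rate, and $a_n(P_k,P_u)$ is the expected risk on unknown classes. We ask how small the second quantity can be when the first one vanishes.

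### 3.3 Distance in a Feature Space

A *feature map* is a map $\Phi$ from $\mathcal X$ to a separable metric space.

**Definition 4 (Feature Closure).** For $K\subset\mathcal X$, let $F$ be the smallest closed set with $U(K\setminus\Phi^{-1}(F))=0$. Set $\mathrm{cl}_\Phi K=\Phi^{-1}(F)$. We call $K$ *$\Phi$-closed* if $\mathrm{cl}_\Phi K=K$.

The set $F$ exists because the feature space has a countable base. The closure contains $K$, is monotone in $K$, and commutes with finite unions.

For $\Phi:\mathcal X\to[0,1]$ and $n\ge2$, the *nearest-neighbor detector* $\mathrm{nn}^\Phi_n$ accepts $x$ when

$$\min_{i\le n}|\Phi(x)-\Phi(x_i)|\ \le\ \rho_n:=\max_{i\le n}\ \min_{j\le n,\ j\ne i}|\Phi(x_i)-\Phi(x_j)|.\tag{1}$$

A property holds for *generic* $P\in\mathcal P(K)$ if it holds outside a countable union of nowhere dense sets. By Baire's theorem, such distributions are dense in $\mathcal P(K)$.

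**Theorem 1 (Nearest Neighbors Match Every Detector).**

1. *For every $\Phi:\mathcal X\to[0,1]$, every $P$ and every $n\ge2$, we have $\mathrm{nn}^\Phi_n(P,P)\ge1-1/(n+1)$.*
2. *Let $W\subset\mathcal X$, and let $a$ be faithful on $\mathcal P(W)$. There is a feature map $\Phi:\mathcal X\to[0,1]$ with the following property. For every $K\subset W$ with $U(K)>0$, a generic $P\in\mathcal P(K)$ satisfies $\{r_P>0\}=K$ and*

$$\limsup_n a_n(P,V)\ \ge\ V(\mathrm{cl}_\Phi K)\ \ge\ \limsup_n\mathrm{nn}^\Phi_n(P,V)\qquad\text{for all }V\in\mathcal P.\tag{2}$$

**Remark 1.** One map $\Phi$, chosen before any data are seen, serves all regions $K$ and all test distributions $V$. The theorem involves no hypothesis space, and $V$ may overlap $P$.

### 3.4 Thresholding the Density Ratio

Fix finite partitions $\Pi_1,\Pi_2,\dots$ of $\mathcal X$ that refine one another, generate the Borel sets, and satisfy $|\Pi_n|\le\sqrt n$. Slowly refined dyadic grids are an example. Write $\Pi_nf$ for the function that replaces $f$ by its $U$-average on each cell.

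On a cell $A$, let $\hat r_n$ be the fraction of training inputs in $A$, divided by $U(A)$. Both $\Pi_nf$ and $\hat r_n$ are zero on null cells. A *threshold sequence* is a positive sequence $\tau_n\to0$. The detector $\mathrm{dr}^\tau_n$ accepts $x$ when $\hat r_n(x)>\tau_n$.

**Theorem 2 (Thresholding Matches Every Detector on Bounded Ratios).**

1. *For every threshold sequence $\tau$, the detector $\mathrm{dr}^\tau$ is faithful on $\mathcal P$.*
2. *If $a$ is faithful on $\mathcal P_b(W)$, there is a threshold sequence $\tau$ such that, for all $P\in\mathcal P_b(W)$ and $V\in\mathcal P$,*

$$\limsup_n a_n(P,V)\ \ge\ \limsup_n\int\min\Big\{1,\frac{\Pi_nr_P}{\tau_n}\Big\}dV\ \ge\ \limsup_n\mathrm{dr}^\tau_n(P,V).\tag{3}$$

### 3.5 Main Theoretical Results

**Theorem 3 (Characterization of Learnability).** *For every hypothesis space $\mathcal H$, the following are equivalent.*

- *(a) $\mathcal H$ is learnable on realizable domains.*
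- *(b) There is one map $\Phi:\mathcal X\to[0,1]$ such that $K_h$ is $\Phi$-closed for every $h\in\mathcal H$.*
- *(c) There is a countable family $\mathcal G$ of sets such that, for every $h\in\mathcal H$ and $\epsilon>0$, some $G\in\mathcal G$ satisfies $K_h\subset G$ and $U(G\setminus K_h)\le\epsilon$.*

*If these conditions fail, then every algorithm with $\mathbb E R_{P,k}(\hat h_n)\to0$ on all noiseless domains has $\limsup_n\mathbb E R_{P,u}(\hat h_n)=1$ on some noiseless domain.*

The worst-case asymptotic risk on unknown classes is therefore either $0$ or $1$. The condition depends only on the known regions, so the training labels never make an otherwise impossible problem learnable. By (c), a countable union of learnable spaces is learnable.

**Theorem 4 (Characterization for Bounded Ratios).** *A space $\mathcal H$ is learnable on bounded realizable domains if and only if there is one threshold sequence $\tau$ such that, for every $h\in\mathcal H$,*

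$$\Pi_n\mathbf 1_{K_h}/\tau_n\to0\quad\text{in $U$-measure on }\mathcal X\setminus K_h.\tag{4}$$

For each single set $K$, martingale convergence gives $\Pi_n\mathbf 1_K\to0$ outside $K$. Condition (4) asks for a common rate, however slow. The theorem shows that this condition does not depend on the choice of partitions.

**Theorem 5 (Learning Without Realizability).**

1. *Every hypothesis space is almost learnable on separate domains.*
2. *Suppose that $U$ has no atoms and that $\mathcal H$ contains $h_0,h_1$ for which $\{h_0=h_1\le C\}$, $K_{h_1}\setminus K_{h_0}$ and $\mathcal X\setminus K_{h_1}$ have positive measure. Then $\mathcal H$ is not learnable on separate domains, even on bounded ones.*

Part 1 is a short consequence of consistent density estimation. Part 2 applies, for example, to $C=1$, uniform $U$ on $[0,1]$, and the two known regions $[0,1/3]$ and $[0,2/3]$.

## 4. A Theory-Guided OSL Algorithm

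The following algorithm learns every space that satisfies Theorem 3.

**Step 1 (Feature Encoding).** List the family in condition (c) as $G_1,G_2,\dots$, and set $\Phi=\sum_i2\cdot3^{-i}\mathbf 1_{G_i}$.

**Step 2 (Known Region).** Let $\hat K_n$ be the set of inputs accepted by (1).

**Step 3 (Closed-Set Classifier).** Let $\hat g_n$ predict a most frequent known label in each cell of $\Pi_n$, breaking ties by the smallest label.

**Step 4 (Open-Set Classifier).** Return $\hat h_n=\hat g_n$ on $\hat K_n$, and $\hat h_n=C+1$ elsewhere.

For Theorem 4, replace Steps 1 and 2 by $\hat K_n=\{\hat r_n>\tau_n\}$. For part 1 of Theorem 5, use $\hat K_n=\{\hat r_n>\epsilon_0\}$.

## 5. Examples and Consequences

In this section, learnability refers to realizable domains. The proofs are in Appendix E.

**Corollary 1 (Finite Dimension).** *Every countable union of spaces of finite Natarajan dimension is learnable.*

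This removes the slack for the hypothesis spaces considered by Fang et al. (2021). It also covers the union of all finite ReLU architectures. Condition (c) can alternatively be obtained here from the bracketing theorem of Adams and Nobel (2012).

For translation-invariant spaces, no feature map improves on the identity.

**Corollary 2 (Translation Invariance).** *Let $U$ have a positive Lebesgue density on $\mathcal X=\mathbb R^d$.*

1. *If the family of known regions is invariant under translations, then $\mathcal H$ is learnable if and only if every known region is a closed subset of $\mathbb R^d$, up to a null set.*
2. *If the known regions are the translates of one dense open set $K$ with $U(K)<1$, then $\mathcal H$ is learnable on bounded domains, but not on all domains.*

Part 2 separates Theorems 3 and 4. It also shows that "generic" cannot be replaced by "every" in (2).

**Corollary 3 (Continuous Scores).** *Let $U$ have no atoms, and let $f$ range over all continuous functions on $\mathcal X$. If the known regions are the sets $\{f\ge0\}$, then $\mathcal H$ is learnable. If they are the sets $\{f>0\}$, then $\mathcal H$ is not learnable, even on bounded domains.*

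## 6. Discussion

**Relation with AOSR.** The AOSR algorithm of Fang et al. (2021) treats auxiliary samples as unknown when their estimated density ratio is below a threshold. Theorem 2 shows that, for bounded ratios, this principle loses nothing asymptotically if the threshold decreases slowly enough. Theorem 4 says when it reaches zero excess risk.

**Relation with Learned Features.** Theorem 1 applies to detectors that train their own representation or generate their own outliers. Such methods may help greatly at finite sample sizes, but they do not enlarge the collection of learnable spaces. The map extracted in the proof is measurable, and we do not claim that it is computable.

**Remaining Problems.** Our results concern consistency and do not address rates. Three further questions are left open.

1. Which spaces are learnable if the output must belong to $\mathcal H$? Our conditions remain necessary.
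2. Does Theorem 1 have an analogue without a dominating distribution?
3. What replaces Theorem 3 if success is required only when the training density is positive on all of $K_h$?

## 7. Conclusion and Future Work

Relative to an auxiliary distribution, realizable open-set learning is possible exactly when the known regions are closed in a common feature space. For bounded density ratios, closedness is replaced by a common rate of approximation. In each case a classical detector learns everything that any algorithm can learn. A natural next step is to determine when a suitable feature map can be computed efficiently.

## Appendix A: Basic Facts

We use $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Convergence in measure passes from a finite measure to any finite measure that is absolutely continuous with respect to it.

**(A1)** Since $0\le a_n\le1$,

$$|a_n(P,V)-a_n(P',V')|\le n\,\mathrm{TV}(P,P')+\mathrm{TV}(V,V').$$

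**(A2)** If $P,V\in\mathcal P$ and $a_n(P,P)\to1$, then $\liminf_na_n(P,V)\ge V(r_P>0)$. Indeed, $x\mapsto\int a_n(\cdot,x)\,dP^n$ tends to $1$ in $P$-measure. The restriction of $V$ to $\{r_P>0\}$ is absolutely continuous with respect to $P$.

**(A3)** Every family of subsets of $\mathcal X^N$ has a countable subfamily whose union contains each member up to a null set. It suffices to choose a countable subfamily whose union has maximal measure.

**(A4)** For $f\in L^1(U)$, martingale convergence gives $\Pi_nf\to f$ almost everywhere and in $L^1(U)$. For samples from $P\in\mathcal P$, we have $\mathbb E\hat r_n=\Pi_nr_P$ and

$$\mathbb E\|\hat r_n-\Pi_nr_P\|_1\le\sum_{A\in\Pi_n}\sqrt{P(A)/n}\le\sqrt{|\Pi_n|/n}\to0.$$

Hence $\mathbb E\|\hat r_n-r_P\|_1\to0$. Moreover, for $t>0$,

$$P(\hat r_n\le t)=\int_{\{\hat r_n\le t\}}r_P\,dU\le t+\|\hat r_n-r_P\|_1.\tag{5}$$

**(A5)** Given threshold sequences $\tau^1,\tau^2,\dots$, the sequence $\tau_n=\sum_s2^{-s}\min\{1,\tau^s_n\}$ is a threshold sequence, and $\tau^s_n=O(\tau_n)$ for each $s$.

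Throughout, $\mathcal V$ is a fixed countable dense subset of $\mathcal P$.

## Appendix B: Proof of Theorem 1

**Lemma 1 (Merging).** *Given countably many feature maps $\Psi_s$, there is $\Phi:\mathcal X\to[0,1]$ with $\mathrm{cl}_\Phi K\subset\mathrm{cl}_{\Psi_s}K$ for all $s$ and $K$.*

*Proof.* List as $G_1,G_2,\dots$ all sets $\mathcal X\setminus\Psi_s^{-1}(B)$, where $B$ ranges over a countable base of the target of $\Psi_s$. Each $\mathrm{cl}_{\Psi_s}K$ is an intersection of sets $G_i$ that contain $K$.

Let $\Phi=\sum_i2\cdot3^{-i}\mathbf 1_{G_i}$. The points of the Cantor set whose $i$-th ternary digit is $2$ form a closed set, and its preimage is $G_i$. Thus $K\subset G_i$ implies $\mathrm{cl}_\Phi K\subset G_i$. ∎

In particular, every $\Psi_s$-closed set is $\Phi$-closed. If $\mathbf 1_G$ is among the merged maps, then $G$ and its complement are $\Phi$-closed.

**Lemma 2 (Closure of Products).** *For every $\Gamma\subset\mathcal X^N$ there is $\Phi:\mathcal X\to[0,1]$ such that, for all $K$,*

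$$K^N\subset\Gamma\quad\Longrightarrow\quad(\mathrm{cl}_\Phi K)^N\subset\Gamma.$$

*Proof.* For $N=1$, take $\Phi=\mathbf 1_\Gamma$. Let $N\ge2$. For $j\le N$, let $\Psi_j(x)\in L^1(U^{N-1})$ be the indicator of the section of $\mathcal X^N\setminus\Gamma$ obtained by fixing the $j$-th coordinate at $x$. The space $L^1(U^{N-1})$ is separable, and $x\mapsto\|\Psi_j(x)-f\|_1$ is Borel for each $f$ by Fubini's theorem. Hence $\Psi_j$ is a feature map. Merge $\Psi_1,\dots,\Psi_N$ into $\Phi$.

Suppose $A_1\times\dots\times A_N\subset\Gamma$. Fix $j$, and put

$$R=\prod_{l\ne j}A_l,\qquad F=\Big\{f:\int_R|f|\,dU^{N-1}=0\Big\}.$$

The set $F$ is closed. By Fubini's theorem, $\Psi_j(x)\in F$ for almost every $x\in A_j$. Therefore $\mathrm{cl}_\Phi A_j\subset\mathrm{cl}_{\Psi_j}A_j\subset\Psi_j^{-1}(F)$. By Fubini's theorem again, the product stays inside $\Gamma$ when $A_j$ is replaced by $\mathrm{cl}_\Phi A_j$. Start from $K^N$ and replace the factors one at a time. ∎

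**Lemma 3 (Covering Finite Samples).** *For every family $\mathcal F$ of subsets of $\mathcal X$ there is $\Phi:\mathcal X\to[0,1]$ with the following property. For all $K\in\mathcal F$, $N\ge1$ and $\eta>0$, there are $K_1,K_2,\dots\in\mathcal F$ such that*

$$U(K\triangle K_i)<\eta\ \text{ for all }i,\qquad(\mathrm{cl}_\Phi K)^N\subset\bigcup_iK_i^N.$$

*Proof.* Consider the countably many triples $(B,s,N)$, where $B$ is a union of cells of some $\Pi_n$ and $s>0$ is rational. Let $\mathcal F_{B,s}=\{K'\in\mathcal F:U(K'\triangle B)<s\}$. By (A3), there is a countable union $\Gamma_{B,s,N}$ of sets $K_i^N$, with $K_i\in\mathcal F_{B,s}$, that contains $(K')^N$ for every $K'\in\mathcal F_{B,s}$. Apply Lemma 2 to each $\Gamma_{B,s,N}$, and merge the resulting maps into $\Phi$.

Given $K$ and $\eta$, choose $s<\eta/2$ and $B$ with $K\in\mathcal F_{B,s}$. Then $K^N\subset\Gamma_{B,s,N}$, so $(\mathrm{cl}_\Phi K)^N\subset\Gamma_{B,s,N}$. Each $K_i$ in this union satisfies $U(K\triangle K_i)<2s<\eta$. ∎

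*Proof of Theorem 1.*

**Step 1.** We prove part 1. Draw $n+1$ i.i.d. inputs, the last being the test input. Let $D_i$ be the feature distance from the $i$-th input to its nearest neighbor among the other $n$. Then $D_i\le\rho_n$ for $i\le n$. A rejection therefore makes $D_{n+1}$ the unique maximum. By exchangeability, this has probability at most $1/(n+1)$.

**Step 2.** We claim that the second inequality in (2) holds for every $\Phi:\mathcal X\to[0,1]$ and every $P\in\mathcal P(K)$.

Divide $[0,1]$ into finitely many intervals of length at most $\epsilon$. Almost surely, intervals of probability zero receive no training feature, and each other interval eventually receives at least two. Hence $\rho_n\to0$ almost surely.

Write $\mathrm{cl}_\Phi K=\Phi^{-1}(F)$ with $F$ closed. Almost surely, all training features lie in $F$. Each $x\notin\mathrm{cl}_\Phi K$ has positive feature distance from $F$, so it is eventually rejected. Dominated convergence proves the claim.

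**Step 3.** We construct $\Phi$ for part 2. Consider the countably many tuples $v=(O,V,q,m)$, where $O$ belongs to a countable base of $\mathcal P$, $V\in\mathcal V$, $q$ is rational and $m\ge1$. Let $\mathcal F_v$ be the family of all sets $K'$ such that

$$a_n(P,V)\le q\qquad\text{for all }P\in O\cap\mathcal P(K')\text{ and all }n\ge m.$$

Apply Lemma 3 to each $\mathcal F_v$. Merge the resulting maps and $\mathbf 1_W$ into $\Phi$. Merging only shrinks closures, so the conclusion of Lemma 3 holds with this $\Phi$ for every $\mathcal F_v$.

From now on, fix $K\subset W$ with $U(K)>0$, and let $L=\mathrm{cl}_\Phi K$. Then $K\subset L\subset W$.

**Step 4.** We claim that if $K\in\mathcal F_v$ and $O\cap\mathcal P(K)\ne\emptyset$, then $V(L)\le q$.

Choose $P_0\in O\cap\mathcal P(K)$. Choose $\lambda\in(0,1)$ so that $O$ contains the open ball of radius $2\lambda$ about $P_0$. Set

$$P^*=(1-\lambda)P_0+\lambda U_L.$$

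Fix $n\ge m$, $N\ge n$ and $\epsilon\in(0,\lambda)$. Since $P_0\ll U$, Lemma 3 with a small enough $\eta$ gives finitely many sets $K_1,\dots,K_M\in\mathcal F_v$ such that

$$P_0(K_i)>1-\epsilon\ \text{ for all }i\le M,\qquad U_L^N\Big(\bigcup_{i\le M}K_i^N\Big)>1-\epsilon.\tag{6}$$

Let $A(z)$ be the cell containing $z$ in the finite partition generated by $K_1,\dots,K_M$. Draw $\mathbf z=(z_1,\dots,z_N)$ from $U_L^N$, and define

$$Q_{\mathbf z}=\frac1N\sum_{j=1}^NU_L(\cdot\mid A(z_j)),\qquad P_{\mathbf z}=(1-\lambda)P_0+\lambda Q_{\mathbf z}.$$

These distributions are almost surely well defined, and they belong to $\mathcal P$.

First we compare $P_{\mathbf z}$ with $P^*$. To draw $n$ samples from $P_{\mathbf z}$, draw independent uniform indices $J_1,\dots,J_n\in\{1,\dots,N\}$. Then draw the $t$-th sample from $(1-\lambda)P_0+\lambda U_L(\cdot\mid A(z_{J_t}))$. The indices are distinct with probability at least $1-n^2/N$. Given distinct indices, the points $z_{J_t}$ are i.i.d. from $U_L$. After averaging over $\mathbf z$, the samples are then i.i.d. from $P^*$. Hence

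$$a_n(P^*,V)\le\mathbb E_{\mathbf z}\,a_n(P_{\mathbf z},V)+n^2/N.\tag{7}$$

Next suppose that $\mathbf z\in K_i^N$ for some $i\le M$. Every cell $A(z_j)$ then lies in $K_i$, so

$$P'=(1-\lambda)P_0(\cdot\mid K_i)+\lambda Q_{\mathbf z}\in\mathcal P(K_i).$$

By (6), $\mathrm{TV}(P',P_{\mathbf z})\le\epsilon$, and so $\mathrm{TV}(P',P_0)\le\epsilon+\lambda<2\lambda$. Thus $P'\in O$. Since $K_i\in\mathcal F_v$, we get $a_n(P',V)\le q$. By (A1), $a_n(P_{\mathbf z},V)\le q+n\epsilon$.

Combining this with (6) and (7) gives

$$a_n(P^*,V)\le q+(n+1)\epsilon+n^2/N.$$

The distribution $P^*$ does not depend on $n$, $N$ or $\epsilon$. Letting $N\to\infty$ and $\epsilon\to0$ gives $a_n(P^*,V)\le q$ for every $n\ge m$. Finally, $P^*\in\mathcal P(W)$ has positive density on $L$. Faithfulness and (A2) give $V(L)\le q$.

**Step 5.** We prove the first inequality in (2) for generic $P$. For $V\in\mathcal V$, rational $q<V(L)$ and $m\ge1$, let

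$$\mathcal Z_{V,q,m}=\{P\in\mathcal P(K):a_n(P,V)\le q\text{ for all }n\ge m\}.$$

This set is closed by (A1). If it had nonempty interior in $\mathcal P(K)$, some basic open set $O$ would satisfy $\emptyset\ne O\cap\mathcal P(K)\subset\mathcal Z_{V,q,m}$. Then $K\in\mathcal F_{(O,V,q,m)}$, and Step 4 would give $V(L)\le q$, a contradiction. So each $\mathcal Z_{V,q,m}$ is nowhere dense.

Outside their countable union, $\limsup_na_n(P,V)\ge V(L)$ for every $V\in\mathcal V$. Both sides are $1$-Lipschitz in $V$, so the inequality extends to every $V\in\mathcal P$.

**Step 6.** We show that $\{r_P>0\}=K$ for generic $P$. The function

$$P\mapsto U(r_P>0)=\sup_j\int\min\{1,jr_P\}\,dU$$

is lower semicontinuous. Hence each set $\{P\in\mathcal P(K):U(r_P>0)>U(K)-1/m\}$ is open. It is dense because it contains $(1-t)P+tU_K$ for all $P\in\mathcal P(K)$ and $t\in(0,1]$. Intersecting over $m$ completes the proof. ∎

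## Appendix C: Proof of Theorem 2

Part 1 follows from (5). The second inequality in (3) holds for every threshold sequence, by Markov's inequality and $\mathbb E\hat r_n=\Pi_nr_P$. It remains to prove the first inequality.

For $V\in\mathcal V$, rational $q$ and positive integers $M,m$, let

$$\mathcal Z=\{P\in\mathcal P(W):r_P\le M,\ a_n(P,V)\le q\text{ for all }n\ge m\}.$$

**Step 1.** We claim that if $\mathcal Z$ is nonempty, then for every $t>0$,

$$\limsup_n\ \sup_{P\in\mathcal Z}\int\min\{1,\Pi_nr_P/t\}\,dV\le q.$$

Otherwise there are $\epsilon>0$, indices $n_i\to\infty$ and distributions $P_i\in\mathcal Z$, with ratios $r_i$, for which the integrals exceed $q+\epsilon$. Pass to a subsequence along which $r_i\to r$ weakly in $L^2(U)$. Then $0\le r\le M$, $\int r\,dU=1$, and $r=0$ outside $W$. So $r=r_P$ for some $P\in\mathcal P_b(W)$.

For fixed $n$, the functions $r_i^{\otimes n}$ are uniformly bounded and converge to $r^{\otimes n}$ against product functions. They therefore converge weakly in $L^2(U^n)$. Thus $a_n(P,V)\le q$ for all $n\ge m$. Faithfulness and (A2) give $V(r>0)\le q$.

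Let $D=\{r=0\}$. Then

$$\int_D\Pi_{n_i}r_i\,dU=\int r_i\,\Pi_{n_i}\mathbf 1_D\,dU\le\int_Dr_i\,dU+M\|\Pi_{n_i}\mathbf 1_D-\mathbf 1_D\|_1\to0.$$

So $\Pi_{n_i}r_i\to0$ in $V$-measure on $D$. The limit superior of the integrals is therefore at most $V(r>0)\le q$, a contradiction.

**Step 2.** List the nonempty sets $\mathcal Z$ as $\mathcal Z_1,\mathcal Z_2,\dots$, with parameters $V_s$ and $q_s$. By Step 1, there are $N_1<N_2<\cdots$ such that

$$\int\min\{1,j\,\Pi_nr_P\}\,dV_s\le q_s+1/j\qquad\text{for all }n\ge N_j,\ s\le j,\ P\in\mathcal Z_s.$$

Set $\tau_n=1/j$ for $N_j\le n<N_{j+1}$, and $\tau_n=1$ for $n<N_1$.

Let $P\in\mathcal P_b(W)$ and $V\in\mathcal V$. For every rational $q>\limsup_na_n(P,V)$, the distribution $P$ lies in some $\mathcal Z_s$ with $(V_s,q_s)=(V,q)$. The middle term of (3) is then at most $q$. This proves (3) for $V\in\mathcal V$. All its terms are $1$-Lipschitz in $V$, so it holds for every $V\in\mathcal P$. ∎

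## Appendix D: Proofs of Theorems 3, 4 and 5

### D.1 Sufficiency

For $c\le C$, let $r_c$ be the $U$-density of $A\mapsto P(X\in A,Y=c\mid Y\le C)$. Define $\hat r_{n,c}$ like $\hat r_n$, counting only samples with label $c$ but still dividing by $n$. As in (A4), the quantity $\Delta_n=\sum_c\|\hat r_{n,c}-r_c\|_1$ satisfies $\mathbb E\Delta_n\to0$.

Every classifier has $R_{P,k}\ge R^*:=1-\int\max_cr_c\,dU$. Since $\hat g_n(x)$ maximizes $\hat r_{n,c}(x)$,

$$R_{P,k}(\hat g_n)-R^*=\int\big(\max_cr_c-r_{\hat g_n}\big)\,dU\le\Delta_n.$$

For any choice of $\hat K_n$, the classifier of Section 4 therefore satisfies

$$R_P^\alpha(\hat h_n)-\inf_{h\in\mathcal H}R_P^\alpha(h)\le\Delta_n+P_k(\mathcal X\setminus\hat K_n)+P_u(\hat K_n).\tag{8}$$

*Theorem 3, (b) ⇔ (c).* Given (b), let $\mathcal G$ consist of the preimages under $\Phi$ of the complements of finite unions of rational open intervals. Each $K_h$ is a decreasing intersection of such sets, which gives (c). Given (c), each $K_h$ is an intersection of members of $\mathcal G$. As in Lemma 1, the map in Section 4 makes these intersections closed.

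*Theorem 3, (b) ⇒ (a).* Suppose $h$ realizes the domain. The second term in (8) has expectation at most $1/(n+1)$. By Step 2 of Appendix B,

$$\limsup_n\mathbb E P_u(\hat K_n)\le P_u(\mathrm{cl}_\Phi K_h)=P_u(K_h)=0.$$

Markov's inequality applied to the right side of (8) gives learnability.

*Theorem 4, sufficiency.* Here $r_{P_k}\le M\mathbf 1_{K_h}$ for some $M$. By (4),

$$\mathbb E P_u(\hat K_n)\le\int\min\{1,M\Pi_n\mathbf 1_{K_h}/\tau_n\}\,dP_u\to0.$$

Now apply (5) and (8).

*Theorem 5, part 1.* Let $r=r_{P_k}$ and $\hat K_n=\{\hat r_n>\epsilon_0\}$. On a separate domain, $P_u$ is concentrated on $\{r=0\}$. Also $U(\hat K_n\cap\{r=0\})\le\|\hat r_n-r\|_1/\epsilon_0$. Since $P_u\ll U$, it follows that $P_u(\hat K_n)\to0$ in probability. Now apply (5) and (8).

### D.2 Necessity in Theorem 3

Suppose that an algorithm satisfies

$$\mathbb E R_{P,k}(\hat h_n)\to0\quad\text{and}\quad\limsup_n\mathbb E R_{P,u}(\hat h_n)<1\tag{9}$$

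on every noiseless domain. We prove (b). Since the optimal risk on a noiseless domain is zero, this establishes both (a) ⇒ (b) and the last assertion of the theorem.

Hypotheses with $U(K_h)\in\{0,1\}$ satisfy (b) and (4) automatically, so we discard them. If none remain, there is nothing to prove.

**Step 1.** We remove the dependence on labels. By (A3), there are $h_1,h_2,\dots\in\mathcal H$ such that

$$\{h=c\}\subset W_c:=\bigcup_i\{h_i=c\}\qquad\text{for all }h\in\mathcal H\text{ and }c\le C.$$

Define a detector $a^i$ that labels the training inputs by $h_i$, runs the algorithm, and accepts $x$ when $\hat h_n(x)\le C$. If some training input lies outside $K_{h_i}$, it accepts everything.

For $P\in\mathcal P(K_{h_i})$, take a domain labeled by $h_i$ with $P_k=P$ and $P_u=U_{\mathcal X\setminus K_{h_i}}$. Applying (9) to these domains shows that $a^i$ is faithful on $\mathcal P(K_{h_i})$.

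For $h\in\mathcal H$, let $T_i(h)=\{h=h_i\le C\}$. If $P\in\mathcal P(T_i(h))$, then $h$ and $h_i$ label samples from $P$ identically. Hence, for $V\in\mathcal P(\mathcal X\setminus K_h)$, the number $a^i_n(P,V)$ is the expected risk on unknown classes in a noiseless domain labeled by $h$. By (9),

$$\limsup_na^i_n(P,V)<1.\tag{10}$$

**Step 2.** Let $\Phi_i$ be the map that Theorem 1 gives for $a^i$ and $W=K_{h_i}$. We claim that $\mathrm{cl}_{\Phi_i}T_i(h)\subset K_h$ for every $h$.

Otherwise $D=\mathrm{cl}_{\Phi_i}T_i(h)\setminus K_h$ has positive measure. So does $T_i(h)$, because a null set has empty closure. Theorem 1 then gives $P\in\mathcal P(T_i(h))$ with $\limsup_na^i_n(P,U_D)=1$. This contradicts (10).

**Step 3.** Merge all the maps $\Phi_i$, $\mathbf 1_{\{h_i=c\}}$ and $\mathbf 1_{W_c}$ into $\Phi$. Fix $h$ and $c\le C$. We have

$$\{h=c\}\subset W_c,\qquad\{h=c\}\subset T_i(h)\cup\{h_i\ne c\}\ \text{ for all }i.\tag{11}$$

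Taking closures and using Step 2 gives

$$\mathrm{cl}_\Phi\{h=c\}\subset W_c,\qquad\mathrm{cl}_\Phi\{h=c\}\cap\{h_i=c\}\subset K_h\ \text{ for all }i.$$

The sets $\{h_i=c\}$ cover $W_c$, so $\mathrm{cl}_\Phi\{h=c\}\subset K_h$. The finite union over $c$ gives $\mathrm{cl}_\Phi K_h=K_h$. ∎

### D.3 Necessity in Theorem 4

Suppose an algorithm learns $\mathcal H$ on bounded realizable domains. Define $h_i$, $W_c$, $a^i$ and $T_i(h)$ as in D.2. Now $a^i$ is faithful on $\mathcal P_b(K_{h_i})$. Whenever $U(T_i(h))>0$, learnability also gives

$$a^i_n\big(U_{T_i(h)},U_{\mathcal X\setminus K_h}\big)\to0.$$

By Theorem 2, there are threshold sequences $\tau^i$, independent of $h$, such that $\Pi_n\mathbf 1_{T_i(h)}/\tau^i_n\to0$ in measure outside $K_h$. This is trivially true when $T_i(h)$ is null.

For any set $G$, the sequence $\sigma_n(G)=\|\Pi_n\mathbf 1_G-\mathbf 1_G\|_1^{1/2}+1/n$ is a threshold sequence, and $\Pi_n\mathbf 1_G/\sigma_n(G)\to0$ in measure outside $G$. Use (A5) to combine all the sequences $\tau^i$, $\sigma(W_c)$ and $\sigma(\{h_i\ne c\})$ into $\tau$.

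By (11), $\Pi_n\mathbf 1_{\{h=c\}}/\tau_n\to0$ in measure on $\mathcal X\setminus W_c$ and on each set $\{h_i=c\}\setminus K_h$. These countably many sets cover $\mathcal X\setminus K_h$, and $U$ is finite. So the convergence holds in measure on $\mathcal X\setminus K_h$. Summing over $c$ gives (4). ∎

### D.4 Part 2 of Theorem 5

**Lemma 4.** *Let $U$ have no atoms, let $U(W)>0$, and let $\tau$ be a threshold sequence. There are $B\subset W$ and $n_1<n_2<\cdots$ such that*

$$0<U(B)\le U(W)/2,\qquad\Pi_{n_j}\mathbf 1_B\ge j\,\tau_{n_j}\Pi_{n_j}\mathbf 1_W\ \text{ for all }j.$$

*Proof.* Choose increasing $n_j$ with $j\tau_{n_j}\le2^{-j-1}$. Since $U$ has no atoms, there is $B_j\subset W$ with $U(B_j\cap A)=2^{-j-1}U(W\cap A)$ for every $A\in\Pi_{n_j}$. Take $B=\bigcup_{j\ge1}B_j$. ∎

Suppose an algorithm learns $\mathcal H$ on bounded separate domains. As in D.2, labeling the inputs by $h_1$ gives a detector $a$ that is faithful on $\mathcal P_b(K_{h_1})$. Let $\tau$ be the sequence given by Theorem 2, and apply Lemma 4 with $W=K_{h_1}\setminus K_{h_0}$.

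Let $T=\{h_0=h_1\le C\}$ and $\delta=\alpha/2$. Consider a domain whose known classes are labeled by $h_1$, with

$$P_k=(1-\delta)U_T+\delta U_B,\qquad P_u=U_{W\setminus B}.$$

This domain is bounded and separate, and $R_P^\alpha(h_0)=(1-\alpha)\delta<\alpha$. On the other hand, $r_{P_k}\ge\delta\mathbf 1_B$, so almost everywhere on $W$,

$$\Pi_{n_j}r_{P_k}/\tau_{n_j}\ge\delta j\,\Pi_{n_j}\mathbf 1_W\to\infty.$$

By (3), $\limsup_na_n(P_k,P_u)=1$. Thus $\limsup_n\mathbb E R_P^\alpha(\hat h_n)\ge\alpha>R_P^\alpha(h_0)$. Since risks are bounded, this contradicts learnability. ∎

## Appendix E: Proofs of the Corollaries

*Proof of Corollary 1.* By Lemma 1, it suffices to treat one space of finite Natarajan dimension. By Natarajan's lemma, such a space induces only polynomially many labelings of $N$ points (Shalev-Shwartz and Ben-David, 2014, Lemma 29.4). Hence $\mathcal F=\{K_h:h\in\mathcal H\}$ has finite VC dimension.

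Let $\Phi$ be given by Lemma 3. Suppose $D=\mathrm{cl}_\Phi K\setminus K$ has positive measure for some $K\in\mathcal F$, and take $\eta=U(D)/2$. For each $N$ we obtain countably many $K_i\in\mathcal F$ with $U_D(K_i)<1/2$ and $D^N\subset\bigcup_iK_i^N$.

Almost surely, then, some $K_i$ has empirical frequency $1$ in $N$ samples from $U_D$, although its probability is below $1/2$. The VC uniform convergence theorem bounds the probability of such a deviation by a quantity that depends only on $N$ and the VC dimension, and tends to zero. This is a contradiction, so Theorem 3(b) holds. ∎

*Proof of Corollary 2.* For every set $K$, the map $t\mapsto\mathbf 1_{K+t}$ is continuous into $L^1(U)$. This follows from the continuity of translation in $L^1_{\rm loc}$ and the absolute continuity of $U$.

**Step 1.** We prove part 1. Closed sets are closed for the identity map, so sufficiency follows from Lemma 1 and Theorem 3.

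For necessity, take $\mathcal G$ from Theorem 3(c). Let $K$ be a known region and $\bar K=\mathrm{cl}_{\rm id}K$. Thus $\bar K$ is the closed set of points whose every neighborhood meets $K$ in positive measure. Suppose $D=\bar K\setminus K$ has positive measure. By continuity, we can choose $0<\epsilon<\min_{|t|\le1}U(D+t)$. The sets

$$T_G=\{t:U((K+t)\setminus G)=0,\ U(G\setminus(K+t))\le\epsilon\},\qquad G\in\mathcal G,$$

are closed and cover $\mathbb R^d$. By Baire's theorem, one of them contains a ball $B$ with center $t_0$, where $|t_0|<1$. Fubini's theorem gives

$$\int_{\mathbb R^d\setminus G}\mathrm{Leb}\big(K\cap(x-B)\big)\,dU(x)=\int_BU((K+t)\setminus G)\,dt=0.$$

The integrand on the left is positive for $x\in\bar K+t_0$. Hence $\bar K+t_0\subset G$, which gives $U(D+t_0)\le\epsilon$. This contradicts the choice of $\epsilon$.

**Step 2.** We prove part 2. A dense open set has $\bar K=\mathbb R^d$, so Step 1 rules out learnability on all realizable domains.

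For each integer $s\ge1$, the set $\{\mathbf 1_{K+t}:|t|\le s\}$ is compact in $L^1(U)$. The contractions $\Pi_n$ converge to the identity uniformly on compact sets. Hence

$$\tau^s_n=\sup_{|t|\le s}\|\Pi_n\mathbf 1_{K+t}-\mathbf 1_{K+t}\|_1^{1/2}+1/n$$

is a threshold sequence that satisfies (4) for $|t|\le s$. Combine these sequences by (A5) and apply Theorem 4. ∎

*Proof of Corollary 3.* The sets $\{f\ge0\}$ are closed for the identity map, so Lemma 1 and Theorem 3 apply.

The sets $\{f>0\}$ are exactly the relatively open subsets of $\mathcal X$. Given any threshold sequence $\tau$, apply Lemma 4 with $W=\mathcal X$. By outer regularity, the resulting set $B$ lies in a relatively open set $K$ with $U(K)\le3/4$. Then $\Pi_{n_j}\mathbf 1_K/\tau_{n_j}\ge j$ almost everywhere. So (4) fails for every $\tau$, and Theorem 4 completes the proof. ∎
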